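# How Many False Edges Can Cycles Create in a 0-1 Conditional Independence Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

The 0-1 graph of a Gaussian vector joins two variables if they are correlated and remain so after conditioning on any single other variable. Wille and Bühlmann proved that it equals the concentration graph when the latter is a forest, and suggested that in general the discrepancy is governed by the number of cycles.

We determine how far this is true. Suppose that the concentration graph has $c$ independent cycles. If the model is walk-summable, as are all models in their simulations, then at most $c/t^2$ variables carry a false edge of strength at least $t$, whatever the dimension, the degrees or the condition number. The constant 1 is optimal. For small $t$, the largest possible number of such false edges is of order $c^2/t^4$.

Walk-summability cannot be relaxed by any fixed amount. Every 2-connected graph with at least four vertices has faithful models, arbitrarily close to walk-summable, in which all 0-1 coefficients are nearly $\pm1$. For arbitrary Gaussian models with squared correlations at most $1-\delta$, the worst-case number of false edges is of order $c^2\delta^{-2}\log^2(1+\sqrt\delta/t)$, for $c\ge3$, $\delta\le1/2$ and small $t$. We also derive consequences for estimation by thresholding.

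## Introduction

Partial correlations of order zero and one can be estimated from few observations, even when thousands of variables are measured. This has made them a popular substitute for full partial correlations in the analysis of gene expression data (de la Fuente *et al.*, 2004; Magwene & Kim, 2004). The price is a bias that more data do not remove: the resulting 0-1 graph need not be the concentration graph.

Wille & Bühlmann (2006) showed that the two graphs agree for forests. Beyond forests, they proposed the number of cycles outside cliques as a guide to the number of additional edges. In their simulations, most additional edges had very small coefficients. These observations ask for a quantitative version of the forest theorem.

Later work does not provide one. Castelo & Roverato (2006) and Malouche (2009) determine, under faithfulness, which order of conditioning recovers the concentration graph. Their results say which coefficients vanish, but not how large the others are. The closest quantitative result is due to Anandkumar *et al.* (2012). For walk-summable models (Malioutov *et al.*, 2006), they show that a conditional covariance is small if the conditioning set blocks all short paths. Their bound needs a spectral radius bounded away from 1, and for first-order conditioning it needs a single vertex that blocks these paths. Kelner *et al.* (2020) use electrical networks to learn walk-summable models without such a margin, but their algorithms condition on larger sets.

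Here we bound the bias of the 0-1 graph in terms of the number of independent cycles, and construct examples that attain the bounds on false edges. We first treat walk-summable models, with no margin and no restriction on short cycles. Like Kelner *et al.* (2020), we pass to an electrical network. The new step is a local inequality that charges a false edge to the true edges at one of its endpoints. Foster's theorem then limits the total charge. We next show that one cycle can ruin the 0-1 graph outside this class, and find the sharp order of the error when correlations are bounded away from $\pm1$. Finally, we turn to estimation from data.

## Graphical Gaussian models and false edges

Let $\mathbf X=(X_1,\dots,X_p)$ be Gaussian with positive definite covariance matrix $\Sigma$, and let $K=\Sigma^{-1}$. The concentration graph $G$ has an edge between $i$ and $j$ if the full partial correlation

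$$\omega_{ij}=-K_{ij}/\sqrt{K_{ii}K_{jj}}$$

is non-zero. Write $\rho_{ij}$ for the correlation and $\omega_{ij|k}$ for the partial correlation given $X_k$. The 0-1 coefficient $\phi_{ij}$ is an element of smallest absolute value in $\{\rho_{ij}\}\cup\{\omega_{ij|k};\,k\ne i,j\}$. The 0-1 graph joins the pairs with $\phi_{ij}\neq0$.

**Definition 1 (False edges)** *Let $0<t\le1$. A false edge at level $t$ is a pair $\{i,j\}$ that is not adjacent in $G$ and has $|\phi_{ij}|\ge t$. We denote by $F(t)$ the number of these pairs, and by $V(t)$ the number of vertices that belong to at least one of them.*

Clearly $F(t)\le V(t)^2/2$. We also write $\psi_i$ for the maximum of $|\phi_{ij}|$ over all non-neighbours $j$ of $i$, with $\psi_i=0$ if there is none.

**Definition 2 (Cycle rank)** *The cycle rank $c(G)$ is the number of edges, minus the number of vertices, plus the number of connected components.*

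Thus $c(G)$ counts independent cycles and vanishes exactly for forests. It is the sum of the cycle ranks of the blocks (maximal 2-connected subgraphs) of $G$.

Let $R$ be the matrix with off-diagonal entries $\omega_{ij}$ and zero diagonal, and let $\alpha$ be the spectral radius of $|R|=(|R_{ij}|)$. We will use one of two assumptions.

(B1) $\alpha\le1$.

(B2) $\rho_{ij}^2\le1-\delta$ for all $i\ne j$, where $0<\delta\le1$.

A model is *walk-summable* if $\alpha<1$. This includes all *attractive* models, which are those with $\omega_{ij}\ge0$ throughout. It also includes every model simulated by Wille & Bühlmann (2006). Up to scaling, their precision matrices are $I+BB^t$, where $B$ has one column per edge, with two non-zero entries. Giving these two entries opposite signs shows that $I-|R|$ is positive definite. Assumption (B2) is the correlation bound in their assumption (A2).

## Examples and sharp bounds

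Two models on the same graph show the range of possible behaviour.

*Example 1:* Let $G$ be a cycle of even length $p\ge4$ with Laplacian $L$, and let $K=L+\eta I$ with $\eta>0$ small. The 0-1 graph is complete, so the cycle rank says nothing about its size unless a threshold is used. The false edges are weak, however. Opposite vertices have $\phi_{ij}\approx p^{-1/2}$.

*Example 2:* Consider a random walk with random intercept and slope,

$$X_l=\sigma^2A+\sigma(l-1)A'+N_2+\dots+N_l,\qquad l=1,\dots,p,$$

where $A,A',N_2,\dots,N_p$ are independent standard normal. The quadratic form of $K$ is

$$\frac{x_1^2}{\sigma^4}+\sum_{l=2}^p(x_l-x_{l-1})^2-\frac{\sigma^2(x_p-x_1)^2}{1+(p-1)\sigma^2},$$

so $G$ is again the cycle. Conditioning on one variable removes the intercept but leaves the slope. As $\sigma\to\infty$, all $|\phi_{ij}|$ tend to 1.

Our first result says that, under (B1), no model affects essentially more variables per cycle than Example 1. The proofs are collected in the Appendix.

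**Proposition 1** *Assume (B1) and let $c=c(G)$.*

*(a) $\displaystyle\sum_{i=1}^p\frac{\psi_i^2}{1-\psi_i^2}\le2c$.*

*(b) For every $0<t\le1$,*
$$V(t)\le\frac{c}{t^2},\qquad F(t)\le\frac{c^2}{2t^4}.$$

*(c) For every $0<\varepsilon\le1$, at most $(1+1/\varepsilon)c$ edges of $G$ have $\phi_{ij}/\omega_{ij}\le1-\varepsilon$. In particular, at most $2c$ edges of $G$ are missing from the 0-1 graph.*

Faithfulness is not required. Every forest model becomes attractive after changing the signs of some variables, so the case $c=0$ contains the forest theorem. The proof also shows that blocks which are cliques can be left out of $c$ in (a) and (b).

From now on, $a$ and $t_0$ denote small positive absolute constants, whose values may differ between statements.

**Proposition 2** *Let $c\ge1$ be an integer.*

*(a) For every $t<1/3$ there is an attractive model with $c(G)=c$ and $V(t)\ge c(t^{-2}-7)$.*

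*(b) For every $t\le t_0$ there is an attractive model with $c(G)\le c$ and $F(t)\ge ac^2/t^4$. It has at most $c/t^2$ variables, and $\omega_{ij}\ge t/400$ on every edge.*

Part (a) shows that the constant in the bound for $V(t)$ is optimal. Part (b) shows that cycles do not act additively. While $c$ disjoint cycles produce $O(c/t^4)$ false edges under (B1), interlocking cycles can produce a factor of order $c$ more.

Wille & Bühlmann (2006) tabulate the root mean squared error (RMSE) of $\phi_{ij}$ over the pairs with $\omega_{ij}=0$. We can now give its worst-case order.

**Corollary 1** *Let $1\le c\le t_0^2p$. Over all models with $p$ variables that satisfy (B1) and $c(G)\le c$, the supremum of this RMSE lies between $a\sqrt{c/p}$ and $2\sqrt{c/p}$.*

## Models that are not walk-summable

The failure in Example 2 is possible on every 2-connected graph with at least four vertices, and it needs only one inhibitory edge.

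**Proposition 3** *Let $G$ be 2-connected with $p\ge4$ vertices, and let $\varepsilon>0$. There is a Gaussian distribution, faithful to $G$, such that exactly one edge has $\omega_{ij}<0$, $\alpha<1+\varepsilon$, and*
$$|\phi_{ij}|>1-\varepsilon\quad\text{for all }i\ne j.$$

Hence the number 1 in (B1) cannot be increased. For any larger value, $V(t)$ is unbounded already for $c=1$ and every $t<1$.

The models in Proposition 3 have correlations close to 1. This is unavoidable, and we can quantify it. Put

$$\Lambda(t,\delta)=\frac1\delta\log\Big(1+\frac{\sqrt\delta}{t}\Big).$$

**Proposition 4**

*(a) Every Gaussian model that satisfies (B2) has $V(t)\le250\,c(G)\,\Lambda(t,\delta)$ for all $0<t\le1$.*

*(b) For every integer $c\ge3$, $t\le t_0$ and $\delta\le1/2$, there is a model that satisfies (B2) and has $c(G)\le c$ and $F(t)\ge ac^2\Lambda(t,\delta)^2$.*

In the range of (b), the worst-case values of $V(t)$ and $F(t)$ are therefore of order $c\Lambda$ and $c^2\Lambda^2$. When $\delta\le t^2$, the latter is of order $c^2/(t^2\delta)$, compared with at most $c^2/(2t^4)$ under (B1). For fixed $\delta$, it grows only like $c^2\log^2(1/t)$.

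## Estimation from data

Let $\hat\phi_{ij}$ be computed from the sample correlations of $n$ i.i.d. observations. Let $\hat G(\lambda)$ join the pairs with $|\hat\phi_{ij}|>\lambda$, and let $\mathrm{err}(\lambda)$ be the number of pairs on which $\hat G(\lambda)$ and $G$ differ.

The maximum P-value of Wille & Bühlmann (2006), computed from the $\chi^2$ approximation, is a decreasing function of $|\hat\phi_{ij}|$. Their algorithm with the Benjamini-Hochberg correction thus returns $\hat G(\lambda)$ for a data-dependent $\lambda$.

**Proposition 5** *There are absolute constants $C_0,p_0,\kappa_0,a>0$ such that the following holds for $p\ge p_0$, $1\le c\le p$, $0<\kappa\le\kappa_0$ and $n\ge C_0\kappa^{-2}\log p$. Consider the models with $p$ variables that satisfy (B1), $c(G)\le c$, and $|\omega_{ij}|\ge\kappa$ on all edges.*

*(a) For each of them, with probability at least $1-1/p$,*
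$$\mathrm{err}(\kappa/3)\le3c+313\,c^2/\kappa^4.$$

*(b) For one of them, with probability at least $1-1/p$,*
$$\min_\lambda\mathrm{err}(\lambda)\ge a\min(p,\;c^2/\kappa^4).$$

The empty graph $\hat G(1)$ makes at most $2p$ errors. So the worst-case error of the best threshold is of order $\min(p,c^2/\kappa^4)$. It is $o(p)$ if and only if $c=o(\kappa^2\sqrt p)$.

## Conclusions

The cycle rank controls the false edges of the thresholded 0-1 graph, independently of the number of variables, under either (B1) or (B2). In both cases the worst-case number of false edges at small thresholds is quadratic in the cycle rank. Without such an assumption, a single cycle can make every pair look almost perfectly dependent. Simulations that generate only walk-summable models cannot reveal this failure.

We have found the optimal constant only for $V(t)$ under (B1). The other constants, including $t_0$, have not been optimized. The lower bound in Proposition 5 concerns rules that threshold the 0-1 coefficients, and not arbitrary estimators of $G$.

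## Appendix

We use standard facts on electrical networks (Lyons & Peres, 2016). A connected graph with conductances $w_{ij}>0$ has a Laplacian $L$ and effective resistances $r_{ij}$. Its free field $Z$ is a centred Gaussian vector such that, for each $k$, the precision matrix of $(Z_i-Z_k)_{i\ne k}$ is $L$ with row and column $k$ deleted. One has $\mathrm{Var}(Z_i-Z_k)=r_{ik}$. Put

$$\theta_{ij|k}=\mathrm{Corr}(Z_i-Z_k,\,Z_j-Z_k),\qquad q_{ij}=1-w_{ij}r_{ij}\in[0,1)\ \text{ for edges }\{i,j\}.$$

Foster's (1949) theorem states that the sum of $w_{ij}r_{ij}$ over all edges is the number of vertices minus one. Equivalently,

$$\sum_{\text{edges}}q_{ij}=\text{cycle rank}.\tag{1}$$

**Lemma 1** *If $G$ is connected, $p\ge2$ and (B1) holds, there are conductances on $G$ such that*

*(i) $|\omega_{ij|k}|\le\theta_{ij|k}$ for all distinct $i,j,k$;*

*(ii) $\phi_{ij}/\omega_{ij}\ge1-q_{ij}/(1-q_{ij})$ for every edge with $q_{ij}<1/2$.*

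**Proof:** Scale the variables so that $K=I-R$. Let $b>0$ be a Perron vector of $|R|$, and put $\bar R=|R|/\alpha$ and $w_{ij}=|R_{ij}|b_ib_j$. Then

$$L=\alpha\,\mathrm{diag}(b)(I-\bar R)\,\mathrm{diag}(b).$$

Let $J=\{i,j\}$ or $J=\{i,j,k\}$, with complement $U$. The precision matrix of $\mathbf X_J$ is $I-W$, where

$$W=R_{JJ}+R_{JU}(I-R_{UU})^{-1}R_{UJ}=R_{JJ}+\sum_{m\ge0}R_{JU}R_{UU}^mR_{UJ}.$$

Define $\bar W$ in the same way from $\bar R$. Every proper principal submatrix of $\bar R$ has spectral radius below 1, and $|R|\le\bar R$. Hence both series converge, $|W|\le\bar W$ entrywise, and $\bar W_{ii}<1$. For $J=\{i,j,k\}$ this gives

$$|\omega_{ij|k}|=\frac{|W_{ij}|}{\sqrt{(1-W_{ii})(1-W_{jj})}}\le\frac{\bar W_{ij}}{\sqrt{(1-\bar W_{ii})(1-\bar W_{jj})}}=\theta_{ij|k}.$$

Now let $\{i,j\}$ be an edge. The Schur complement of $L$ on $\{i,j\}$ has off-diagonal entry $-1/r_{ij}$. Thus $\bar W_{ij}=\bar R_{ij}/(1-q_{ij})$ for $J=\{i,j\}$. Adding $k$ to $J$ only removes non-negative terms from $\bar W_{ij}$. Since $|R|=\alpha\bar R$ with $\alpha\le1$, in both cases

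$$|W_{ij}-R_{ij}|\le\alpha(\bar W_{ij}-\bar R_{ij})\le|R_{ij}|\,\frac{q_{ij}}{1-q_{ij}}.$$

Finally, $W_{ii},W_{jj}\ge0$ because $I-R_{UU}$ is positive definite. The denominators of $\rho_{ij}$ and $\omega_{ij|k}$ are therefore at most 1, and (ii) follows. □

**Lemma 2** *Let $i,j$ be non-adjacent in a connected network. Let $0<s<1$, and suppose that $\theta_{ij|k}^2\ge s$ for all neighbours $k$ of $i$. Then*

$$\frac{s}{1-s}\le\sum_{k\sim i}q_{ik}.$$

*If $i$ has degree 2 and $\bar q_i$ is the mean of its two values $q_{ik}$, then also $\bar q_i\,(1/s-3)\ge1$.*

**Proof:** Let $\Gamma$ be the inverse of $L$ with row and column $i$ deleted. The rows of $L$ sum to zero, so

$$\sum_{l\sim i}w_{il}\Gamma_{lv}=1\quad\text{for all }v\ne i.\tag{2}$$

In particular, the non-negative numbers $\pi_k=w_{ik}\Gamma_{kj}$ sum to 1. Conditional covariances in an attractive model are non-negative, so $\Gamma_{lk}\ge\Gamma_{lj}\Gamma_{kj}/\Gamma_{jj}$. Fix a neighbour $k$ and write $q=q_{ik}$, $\pi=\pi_k$. As $\Gamma_{kk}=r_{ik}$, equation (2) with $v=k$ gives

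$$q=\sum_{l\sim i,\,l\ne k}w_{il}\Gamma_{lk}\ge(1-\pi)\,\Gamma_{kj}/\Gamma_{jj}.\tag{3}$$

Let $y=\Gamma_{kk}-\Gamma_{kj}=(1-q-\pi)/w_{ik}$ and $z=\Gamma_{jj}-\Gamma_{kj}$. Then $y=\mathrm{Cov}(Z_i-Z_k,Z_j-Z_k)\ge0$ and $y+z=r_{jk}$. Since $\pi y=\Gamma_{kj}(1-q-\pi)$, inequality (3) is equivalent to $\pi y\le qz$. Therefore

$$s(q+\pi)\le\frac{y}{r_{ik}}\cdot\frac{(q+\pi)y}{y+z}\le\frac{1-q-\pi}{1-q}\;q.$$

With $u=s/(1-s)$, this rearranges to

$$\pi\le f(q),\qquad f(q)=\frac{q(1-q)}{u+q}=1+u-q-\frac{u(1+u)}{u+q}.$$

Summing over $k$ gives $1\le\sum_kf(q_{ik})\le\sum_kq_{ik}/u$, which is the first claim.

If $i$ has degree 2, concavity of $f$ gives $f(\bar q_i)\ge1/2$, that is, $u\le\bar q_i(1-2\bar q_i)$. Hence $1/s=1+1/u\ge3+1/\bar q_i$. □

**Proof of Proposition 1:** Different components are independent, so we may assume that $G$ is connected. Take the conductances from Lemma 1. An edge with $\phi_{ij}/\omega_{ij}\le1-\varepsilon$ has $q_{ij}\ge\varepsilon/(1+\varepsilon)$, so (c) follows from (1).

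By the Markov property, a non-adjacent pair with $\phi_{ij}\ne0$ is not separated by one vertex. It therefore lies in a block $B$ that is not a clique. Restricting the network to $B$ does not change the resistances within $B$. It suffices to prove (a) and the bound on $V(t)$ for the false edges within each such block, with $c(B)$ in place of $c$, and to add the results.

Fix $B$, and take degrees and $\psi_i$ relative to $B$. By Lemma 1(i), Lemma 2 applies with $s=\psi_i^2$ whenever $\psi_i>0$. Summing its first inequality over $i$ and using (1) proves (a).

If $t^2>1/2$, part (a) gives $V(t)\le2c(B)(1-t^2)/t^2\le c(B)/t^2$. Let $t^2\le1/2$. All degrees are at least 2 and $\sum_i(\deg i-2)=2c(B)-2$. So fewer than $2c(B)$ vertices have degree at least 3. The values $\bar q_i$ of the vertices of degree 2 sum to at most $c(B)$. By Lemma 2, at most $c(B)(t^{-2}-3)_+$ of these vertices have $\psi_i\ge t$. Since $2+(t^{-2}-3)_+\le t^{-2}$, we obtain (b). □

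**Proof of Proposition 2:** For a connected network, $K=L+\eta I$ defines an attractive model. As $\eta\to0$,

$$\rho_{ij}\to1,\qquad\omega_{ij|k}\to\theta_{ij|k},\qquad\omega_{ij}\to w_{ij}/\sqrt{L_{ii}L_{jj}}.$$

It thus suffices to prove strict inequalities for these limits.

On a cycle of length $T$ with unit conductances, let $k$ cut an arc from $i$ to $j$ into pieces of lengths $l$ and $l'$. The field $Z-Z_k$ is a Brownian bridge, so

$$\theta_{ij|k}^2=\frac{ll'}{(T-l)(T-l')}.\tag{4}$$

(a) For $T=2m\ge4$ and opposite vertices $i,j$, equation (4) gives $\theta_{ij|k}^{-2}\le1+2m^2/(m-1)\le T+5$. Take $c$ disjoint cycles whose length is the largest even $T$ with $T+5<t^{-2}$. Then $T\ge\max(4,t^{-2}-7)$, and every vertex is counted by $V(t)$.

(b) Let $d=10^5$, $t\le1/(12d)$ and $\ell=\lfloor1/(50t^2)\rfloor$. On a cycle of length $\ell$, at least $\ell^2/8$ pairs have distance at least $\ell/4$. By (4), they satisfy $\theta^2_{ij|k}\ge1/(8\ell)>t^2$ for all $k$. This settles the case where $c$ is below any fixed constant.

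For large $c$, put $N=\lfloor2c/d\rfloor$. By Friedman (2008), for all large $N$ there is a $d$-regular graph $G_0$ on $N$ vertices whose adjacency eigenvalues, apart from the largest, have modulus at most $2\sqrt{d-1}+1<d/100$. The pseudo-inverse of its Laplacian therefore satisfies

$$|d\,x^tL_0^+x'-x^tx'|\le\|x\|\,\|x'\|/99\qquad\text{for }x,x'\perp\mathbf 1.\tag{5}$$

The graph $G_0$ has $m\in[c/2,c]$ edges. Regard each edge as a unit interval, and insert new vertices at the positions $1/3+l/(3\ell)$, $l=1,\dots,\ell$. Give each resulting edge its length as resistance. The new graph has cycle rank at most $c$ and at most $c/t^2$ vertices.

We have $L_{ii}\le3d$ at old vertices and $L_{ii}\le6\ell$ at new ones. An edge has conductance at least $3/2$ if it meets an old vertex, and $3\ell$ otherwise. So all limiting values of $\omega_{ij}$ on edges are at least $(8d\ell)^{-1/2}>t/400$.

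For a vertex $i$ at position $\tau_i$ on the interval from $u$ to $v$, let $x_i=(1-\tau_i)e_u+\tau_ie_v$. The free field is $Z_i=x_i^tZ^0+\zeta_i$. Here $Z^0$ has covariance $L_0^+$, and $\zeta$ is an independent standard Brownian bridge on each interval. Hence

$$y:=\mathrm{Cov}(Z_i-Z_k,Z_j-Z_k)=(x_i-x_k)^tL_0^+(x_j-x_k)+\mathrm{Cov}(\zeta_i-\zeta_k,\zeta_j-\zeta_k).$$

Since $\|x_i-x_k\|^2\le2$, the first term has modulus at most $3/d$. In particular, all effective resistances are at most 1. Let $i,j$ be new vertices on different intervals. There are three cases for $k$.

1. If $k$ is old, the bridge term vanishes, and $(x_i-e_k)^t(x_j-e_k)\ge(1-x_i(k))(1-x_j(k))\ge1/9$. By (5), $\theta_{ij|k}\ge y\ge(1/9-2/99)/d=1/(11d)>t$.
2. If $k$ is new and lies on a third interval, then $\theta_{ij|k}\ge y\ge2/9-3/d>t$.
3. If $k$ is new and lies on the interval of $i$ (or, symmetrically, of $j$), let $\Delta=|\tau_i-\tau_k|$. The bridge term is $\tau_k\Delta$ or $(1-\tau_k)\Delta$, and the first term has modulus at most $3\Delta/d$. So $y\ge\Delta/4$. As $r_{ik}\le\Delta$, we get $\theta_{ij|k}\ge\sqrt\Delta/4\ge(48\ell)^{-1/2}>t$.

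Thus $F(t)\ge\binom m2\ell^2\ge ac^2/t^4$. □

**Proof of Corollary 1:** By Proposition 1(a), the sum of $\phi_{ij}^2$ over non-adjacent pairs is at most $\frac p2\sum_i\psi_i^2\le cp$. There are at least $p^2/4$ such pairs, since $G$ has fewer than $p+c$ edges and $p\ge t_0^{-2}$. For the lower bound, apply Proposition 2(b) with $t^2=c/p$ and add isolated vertices. The sum is then at least $t^2F(t)\ge acp$. □

**Proof of Proposition 3:** We use the link between connectivity and harmonic functions familiar from Linial *et al.* (1988). The vertices of a 2-connected graph can be numbered so that $\{1,p\}$ is an edge and every other vertex has both a lower and a higher neighbour (Lempel *et al.*, 1967). Let $G'$ be $G$ without the edge $\{1,p\}$. Every edge of $G'$ lies on an increasing path from 1 to $p$ in $G'$. Averaging over these paths gives a unit flow from 1 to $p$ with $f_{ij}>0$ on each edge $i<j$ of $G'$.

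Choose $0=x_1<\dots<x_p=1$, and let $L'$ be the Laplacian of $G'$ with conductances $f_{ij}/(x_j-x_i)$. With $b=e_p-e_1$, we have $L'x=b$ and $x^tL'x=1$. By the Cauchy-Schwarz inequality, $(b^tz)^2\le z^tL'z$, with equality exactly on $\mathrm{span}(\mathbf 1,x)$. So

$$K^0=L'-bb^t$$

is positive semidefinite with this kernel. Its graph is $G$, and $\{1,p\}$ is the only edge with a positive entry.

Since $p\ge4$, we can take $x_2$ close to 0 and $x_{p-1}$ close to 1, so that $K^0_{11},K^0_{pp}>2/\varepsilon$. The matrix $R^0$ associated with $K^0$ has largest eigenvalue 1. The matrix $|R^0|-R^0$ has norm $2|R^0_{1p}|<\varepsilon$. Hence $|R^0|$ has spectral radius below $1+\varepsilon$.

For small $\eta>0$, let $K=K^0+\eta\,bb^t+\eta^2e_1e_1^t$. It has the same graph and signs as $K^0$, and $\alpha<1+\varepsilon$. Write

$$\mathbf X=X_1\mathbf 1+(X_p-X_1)x+\xi,\qquad\xi_1=\xi_p=0.$$

Then $\mathbf X^tK\mathbf X=\eta^2X_1^2+\eta(X_p-X_1)^2+\xi^tK^0\xi$. So $X_1$, $X_p-X_1$ and $\xi$ are independent. The first two have variances $\eta^{-2}$ and $\eta^{-1}$, and the law of $\xi$ does not depend on $\eta$. Consequently $\rho_{ij}\to1$ as $\eta\to0$. Moreover, $\mathrm{Cov}(X_i-X_k,X_k)=O(\eta^{-1})$ and $\mathrm{Var}(X_k)\ge\eta^{-2}$, so

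$$\mathrm{Cov}(X_i,X_j\mid X_k)=\mathrm{Cov}(X_i-X_k,X_j-X_k)+O(1)=\eta^{-1}(x_i-x_k)(x_j-x_k)+O(1).$$

This also holds for $i=j$, and the $x_i$ are distinct. Hence $|\omega_{ij|k}|\to1$.

For small $\eta$ all required inequalities are strict. Almost every positive definite matrix with graph $G$ defines a faithful distribution (Lněnička & Matúš, 2007; Amini *et al.*, 2019), so a small perturbation completes the proof. □

For Proposition 4, call a path in $G$ a *thread* if its inner vertices have degree 2. We show that the variables on any thread form a sample from a stationary process. The covariance functions that arise are those of the stationary reciprocal processes (Jamison, 1970; Carmichael *et al.*, 1982). We derive the representation directly.

**Lemma 3** *Let $0,1,\dots,m+1$ be a thread, $m\ge1$. After changing the signs of some variables, there are $D\in\mathbb R$ and times $0=\tau_0<\dots<\tau_{m+1}=H$ such that*

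$$\rho_{ll'}=C(h)-S(h),\qquad h=|\tau_l-\tau_{l'}|.$$

*Here $S''=-DS$, $S(0)=0$, $S'(0)=1$ and $C=S'$. Moreover, $S>0$ on $(0,H]$.*

**Proof:** Rescale so that the variances are 1 and $K_{l,l+1}<0$ for $0\le l\le m$. Consider the recurrence

$$K_{l,l-1}u_{l-1}+K_{ll}u_l+K_{l,l+1}u_{l+1}=0,\qquad1\le l\le m.\tag{6}$$

The submatrix of $K$ on $\{1,\dots,m\}$ is positive definite and irreducible with non-positive off-diagonal entries, so its inverse is positive. Hence the solutions of (6) have a basis $u,v$ with $u_0=v_{m+1}=0$ and all other entries positive. Put $z_l=(v_l,u_l)$. By (6), $|K_{l,l+1}|\det(z_l,z_{l+1})$ does not depend on $l$. It is positive for $l=0$, and we scale it to be $1/2$. Thus the $z_l$ turn counterclockwise through the positive quadrant.

Let $N_{ll'}=|\det(z_l,z_{l'})|$. Applied to column $l'$ of $N$, the left side of (6) equals $-1$ if $l=l'$ and 0 otherwise. Applied to column $l'$ of $(\rho_{ll'})$, it gives the opposite values, because $K\Sigma=I$. So every column of the symmetric matrix $(\rho_{ll'}+N_{ll'})$ solves (6). Hence there is a symmetric bilinear form $Q$ on $\mathbb R^2$ with

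$$\rho_{ll'}=Q(z_l,z_{l'})-|\det(z_l,z_{l'})|.$$

We have $Q(z_l,z_l)=1$ and $Q(z_0,z_{m+1})>-1$. So $Q(z,z)>0$ for every non-zero $z$ in the closed quadrant, and $Q(z,z)=1$ defines a compact smooth arc through $z_0,\dots,z_{m+1}$. Parametrize it as $z(\tau)$, $0\le\tau\le H$, with $\det(z,z')=1$, and define $\tau_l$ by $z(\tau_l)=z_l$.

Let $D=\det Q$. Then $Q(z,z')=0$ and hence $Q(z',z')=D$. Differentiating gives $\det(z,z'')=0$ and $Q(z,z'')=-D$, so $z''=-Dz$. It follows that $z(\tau+h)=C(h)z(\tau)+S(h)z'(\tau)$. Therefore $Q(z(\tau),z(\tau+h))=C(h)$ and $\det(z(\tau),z(\tau+h))=S(h)$. The latter is positive for $0<h\le H$. □

**Proof of Proposition 4(a):** As before, every false edge lies in a block $B$. Each component of $G-B$ has at most one neighbour in $B$, so the marginal distribution of $\mathbf X_B$ has concentration graph $B$. Passing to this marginal cannot decrease $|\phi_{ij}|$. We may therefore assume that $G$ is 2-connected, with cycle rank $c$.

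The vertices of $G$ are covered by at most $3c$ threads with at most $2c$ end vertices in total. For a cycle, delete one edge. Otherwise, cut at the vertices of degree at least 3; there are at most $2c-2$ of them, and at most $3c-3$ threads result.

*Step 1: partial correlations on a thread.* Fix a thread with an inner vertex and apply Lemma 3. Define

$$g(h)=\frac{C(h)}{S(h)}+\frac{D-1}2,\qquad0<h\le H.$$

From $C^2+DS^2=1$ we get $g'=-1/S^2$ and

$$1-(C-S)^2=2S^2g.\tag{7}$$

So $g$ is decreasing. It is positive, since $\rho_{0,m+1}^2<1$ gives $g(H)>0$.

Let $i,j,k$ lie on the thread, with $i$ and $j$ at time distances $h\le h'$ from $k$. By the addition formulas for $C$ and $S$, the covariance of $X_i$ and $X_j$ given $X_k$ is $2S(h)S(h')g(h')$ if they lie on the same side of $k$. It is $-(1+D)S(h)S(h')$ if they lie on opposite sides. With (7),

$$\omega_{ij|k}^2=\frac{g(h')}{g(h)}\ \ \text{(same side)},\qquad\omega_{ij|k}^2=\frac{(1+D)^2}{4g(h)g(h')}\ \ \text{(opposite sides)}.\tag{8}$$

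The doubling formulas $S(2h)=2S(h)C(h)$ and $C(2h)=C(h)^2-DS(h)^2$ give $C(H/2)>0$ and

$$g(H/2)^2-\frac{(1+D)^2}4=\frac{2C(H/2)}{S(H/2)}\,g(H)>0.\tag{9}$$

*Step 2: a bound for $\psi_i$.* Let $i$ be an inner vertex, and let $h_i$ be the larger of the gaps $\tau_i-\tau_{i-1}$ and $\tau_{i+1}-\tau_i$. We claim that

$$\psi_i^2\le g(H/2)/g(h_i).\tag{10}$$

Let $j$ be a non-neighbour of $i$. Suppose first that $j$ is an inner vertex of the same thread, say $j\ge i+2$. Then (8), (9) and monotonicity of $g$ give

$$\phi_{ij}^4\le\omega_{ij|i-1}^2\,\omega_{ij|i+1}^2\le\frac{g(\tau_j-\tau_{i-1})}{g(\tau_j-\tau_{i+1})}\cdot\frac{(1+D)^2}{4g(h_i)^2}\le\frac{g(H/2)^2}{g(h_i)^2}.$$

For any other $j$, assume by symmetry that $\tau_i\le H/2$. Either $j=m+1$, or $\{i-1,m+1\}$ separates $i$ from $j$, in which case $\omega_{ij|i-1}=\omega_{i,m+1|i-1}\,\omega_{m+1,j|i-1}$. In both cases

$$\phi_{ij}^2\le\omega_{i,m+1|i-1}^2=\frac{g(H-\tau_{i-1})}{g(\tau_i-\tau_{i-1})}\le\frac{g(H/2)}{g(h_i)}.$$

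This proves (10).

*Step 3: counting.* Call a gap $h$ *long* if $t^2g(h)\le g(H/2)$. By (10), every inner vertex with $\psi_i\ge t$ borders a long gap. If long gaps exist, let $h$ be the shortest and put $x=H/h$. There are then at most $2x$ such vertices. By (B2) and (7),

$$\delta\le2S(h)^2g(h).\tag{11}$$

We show that $x\le40\Lambda$, where $\Lambda=\Lambda(t,\delta)$. Note that

$$\Lambda\ge(\log2)\min\Big(\frac1\delta,\frac1{t\sqrt\delta}\Big)\ge\log2,\qquad\Lambda\ge\frac{\log(\delta/t^2)}{2\delta}.\tag{12}$$

In particular, we may assume that $x\ge4$.

Suppose that $D\ge0$. Positivity of $S$ gives $DH^2<\pi^2$. For $0<s\le H$ we have $S(s)\le s$ and $g(s)\le1/s+(D-1)/2$. From $g(H)>0$ we get $H^2<2H+\pi^2$, so $H<5$. Now (11) yields

$$\delta\le2h+Dh^2\le\frac{20}x,\qquad\delta t^2\le2h^2g(H/2)\le\frac{4H+DH^2}{x^2}\le\frac{30}{x^2}.$$

By (12), $x\le40\Lambda$.

Suppose that $D=-\mu^2$ with $\mu>0$, and put $y=\mu H$. Then $S(s)=\sinh(\mu s)/\mu$ and

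$$g(s)=\frac{2\mu}{e^{2\mu s}-1}-\frac{(\mu-1)^2}2.$$

From $g(H)>0$ we get $(\mu-1)^2/2<1/H$. So $H<8$ if $\mu<1/2$, and $H\le2y$ otherwise. By (11), $\delta\le(1-e^{-2\mu h})/\mu\le2h$. Hence

$$x\le(16+4y)/\delta.\tag{13}$$

The ratio $g(H/2)/g(h)$ is at most 1, so it does not decrease when we add $(\mu-1)^2/2$ to its numerator and denominator. Using convexity of the exponential function and $x\ge4$,

$$t^2\le\frac{e^{2y/x}-1}{e^y-1}\le\frac4x\cdot\frac{e^{y/2}-1}{e^y-1}\le\frac4x\,e^{-y/2}.\tag{14}$$

Since $(16+4y)e^{-y/2}\le16$, (13) and (14) give $x\le8/(t\sqrt\delta)$. By (12), this suffices if $\delta\le t^2$. Let $\delta>t^2$. If $y>2\log(\delta/t^2)$, then (14) gives $x\le4/\delta$. Otherwise (13) gives $x\le(16+8\log(\delta/t^2))/\delta$. By (12), $x\le40\Lambda$ in either case.

Altogether, $V(t)\le2c+3c\cdot80\Lambda\le250\,c\Lambda$. □

**Proof of Proposition 4(b):** Let $M=e^{28}$. In each of two cases we construct $m\ge\max(2,c/2)$ paths with $\ell\ge a\Lambda$ vertices each, such that any two vertices on different paths form a false edge at level $t$. Then $F(t)\ge\binom m2\ell^2$, as required.

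*Case 1: $\delta\le Mt^2$.* Let $m=\lfloor(c+1)/2\rfloor$. Take independent standard normal variables $A,A',N_u$ and Brownian motions $W_u$, $u=1,\dots,m$. The model consists of $A$, $A'$, the variables $P_u=A'+N_u$, and

$$Y_u(\tau)=A+\tau P_u+\sqrt\nu\,W_u(\tau),\qquad\tau=\tau_l=1+ls,\quad l=1,\dots,\ell.$$

Here $\eta\le1/6$ is a small absolute constant and

$$\nu=\frac{\eta\sqrt\delta}{t\sqrt M}\le\eta,\qquad s=\frac{4\delta}\nu,\qquad\ell=\lfloor\eta/s\rfloor.$$

For small $t_0$ we have $s\le4Mt^2/\eta\le\eta$. So $\ell\ge\eta/(2s)\ge a/(t\sqrt\delta)\ge a\Lambda$.

Put $\tau_0=0$. Path $u$ contributes the terms

$$\frac{\big(Y_u(\tau_l)-Y_u(\tau_{l-1})-(\tau_l-\tau_{l-1})P_u\big)^2}{\nu(\tau_l-\tau_{l-1})}$$

to the quadratic form of $K$. Their cross terms with $P_u$ telescope to $-2P_u(Y_u(\tau_\ell)-A)/\nu$. So $G$ consists of the cycles $A,Y_u(\tau_1),\dots,Y_u(\tau_\ell),P_u,A$ and the edges $\{A',P_u\}$. Its cycle rank is $2m-1\le c$.

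All covariances are within $O(\eta)$ of those obtained by replacing $Y_u(\tau)$ with $A+P_u$. For small $\eta$, all variances are therefore at most 4. Likewise $\rho^2\le2/3+O(\eta)\le3/4\le1-\delta$, except for pairs $Y_u(\tau),Y_u(\tau')$ on one path. These pairs have $1-\rho^2\ge\nu s/4=\delta$. Thus (B2) holds.

Let $X_i=Y_u(\tau)$ and $X_j=Y_v(\tau'')$ with $u\ne v$. Up to $O(\eta)$, their covariance is 2. Their conditional covariance is 1 given any one of $A,A',P_u,P_v$. For $w\ne u,v$, it is $3/2$ given $P_w$ and $2/3$ given a variable $Y_w(\tau')$. The corresponding correlations all exceed $1/8$.

It remains, by symmetry, to condition on $X_k=Y_u(\tau')$. Let $\Delta=\tau-\tau'$ and $U=X_i-X_k$. Then

$$\mathrm{Var}(U)=2\Delta^2+\nu|\Delta|,\quad\mathrm{Cov}(U,X_j)=\Delta\tau'',\quad\mathrm{Cov}(U,X_k)=2\Delta\tau'+\nu\min(\Delta,0).$$

Hence $\mathrm{Cov}(X_i,X_j\mid X_k)=\Delta(1-4/3+O(\eta))$, which has modulus at least $|\Delta|/4$. It follows that

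$$\omega_{ij|k}^{-2}\le128+\frac{64\nu}s=128+\frac{16\eta^2}{Mt^2}\le t^{-2}.$$

*Case 2: $\delta>Mt^2$.* Let $m=c$ and $H=\frac12\log(\sqrt\delta/t)\ge7$. Let $A,A'$ be the values at times $0,H$ of a Gaussian Markov process with covariance $e^{-|\tau-\tau'|}$. Let $Y_1,\dots,Y_m$ be copies of this process that share $A$ and $A'$ and are conditionally independent given them. The model consists of $A$, $A'$ and the values of each $Y_u$ at the times $H/3+l\delta$, $l=1,\dots,\ell$. Here $\ell=\lfloor H/(3\delta)\rfloor\ge\Lambda/18$. The graph consists of $m$ paths from $A$ to $A'$ and possibly the edge $\{A,A'\}$, so $c(G)\le c$.

We have $\mathbb E[Y_u(\tau)\mid A,A']=\beta(H-\tau)A+\beta(\tau)A'$, where $\beta(\tau)=\sinh\tau/\sinh H$. On $[H/3,2H/3]$,

$$\tfrac12e^{-(H-\tau)}\le\beta(\tau)\le e^{-(H-\tau)}.$$

So for vertices $i,j$ on different paths, observed at times $\tau_i,\tau_j$,

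$$\rho_{ij}=\beta(H-\tau_j)e^{-\tau_i}+\beta(\tau_j)e^{-(H-\tau_i)}\in[e^{-H},\,2e^{-2H/3}].$$

All other pairs have $\rho^2\le e^{-2\delta}\le1-\delta$. Thus (B2) holds.

Let $i,j$ lie on different paths. If $k$ lies on a third path, then $\omega_{ij|k}\ge e^{-H}-4e^{-4H/3}\ge e^{-H}/2$. Otherwise we may assume, by symmetry and time reversal, that $X_k$ is $A$ or lies on the path of $i$, with $\Delta=\tau_i-\tau_k\ge\delta$. The residual $U=X_i-e^{-\Delta}X_k$ has variance $1-e^{-2\Delta}\ge\delta$. It is uncorrelated with $A$, and $\mathrm{Cov}(U,A')=e^{-(H-\tau_i)}\mathrm{Var}(U)$. Therefore

$$\omega_{ij|k}\ge\beta(\tau_j)\,e^{-(H-\tau_i)}\sqrt{\mathrm{Var}(U)}\ge\tfrac12e^{-4H/3}\sqrt\delta.$$

In all cases $\phi_{ij}\ge\frac12e^{-4H/3}\sqrt\delta=\frac12te^{2H/3}\ge t$. □

**Proof of Proposition 5:** A sample partial correlation of order one is distributed as a sample correlation with one observation fewer and population value $\omega_{ij|k}$ (Anderson, 2003, Chapter 4). Apply Bernstein's inequality to the three second moments of a standardized pair. It bounds the probability of an error above $\kappa/8$ by $6e^{-an\kappa^2}$, uniformly in the population value. By a union bound, with probability at least $1-1/p$,

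$$\big||\hat\phi_{ij}|-|\phi_{ij}|\big|\le\kappa/8\quad\text{for all }i\ne j.$$

We work on this event.

(a) An edge missed by $\hat G(\kappa/3)$ has $|\phi_{ij}|<\kappa/2$. By Proposition 1(c) with $\varepsilon=1/2$, there are at most $3c$ of these. A wrongly included pair has $|\phi_{ij}|\ge\kappa/5$, and $F(\kappa/5)\le313\,c^2/\kappa^4$ by Proposition 1(b).

(b) Let $t=\max(400\kappa,\sqrt{2/p})\le t_0$ and $c'=\min(c,\lfloor pt^2/2\rfloor)\ge1$. Then $c'/t^2\ge\min(p/4,\,c/(400\kappa)^2)$. Proposition 2(b) gives a model with at most $p/2$ variables, $\omega_{ij}\ge\kappa$ on all edges, and $F(t)\ge a\min(p^2,c^2/\kappa^4)$. Add $\lfloor p/4\rfloor$ independent pairs with correlation $\kappa$, and fill up with isolated vertices.

The added pairs have $|\hat\phi_{ij}|\le9\kappa/8$, whereas the false edges at level $t$ have $|\hat\phi_{ij}|>9\kappa/8$. Every threshold therefore misses all the added pairs or includes all these false edges. □
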